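# Chains, Layers, and Expanders: The Width Threshold for Building Partial Orders from Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantifier scope disambiguation has been modeled as building a partial order from the output of a three-way pairwise classifier, so as to minimize the expected number of mislabeled pairs. For total orders, this loss has a polynomial-time approximation scheme. We determine how far that guarantee extends when the width of the output is bounded. For width at most two, we give a deterministic polynomial-time approximation scheme that accepts arbitrary pairwise probabilities and is not told how the elements divide into chains. For every width bound of three or more, and with no bound at all, no such scheme exists unless P = NP. This holds even when the probabilities are the exact marginals of three partial orders of width at most three.

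## 1 Introduction

The quantifiers of the following sentence do not line up in a single order.

1. *In every lab, each student reads a paper and each postdoc writes a review.*

On the natural reading, *every lab* outscopes the other four, each subject outscopes its own object, and the two conjuncts do not interact. This scoping is a partial order of **width** two, meaning that no three elements are pairwise incomparable. A third conjunct would raise the width to three.

Manshadi, Gildea, and Allen (2013), hence **MGA13**, propose a general model for learning such orders. A classifier gives each pair three probabilities, one for each direction and one for incomparability. A decoder then looks for the partial order of least expected loss. MGA13 adapt a greedy ranking method and prove that it obtains a third of the optimal expected number of *correct* pairs. They give no guarantee on the loss itself.

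For total orders such a guarantee exists. Kenyon-Mathieu and Schudy (2007), hence **KS07**, give a polynomial-time approximation scheme (**PTAS**): for every fixed $\varepsilon>0$, it comes within a factor $1+\varepsilon$ of the least loss. How much incomparability can the pairwise approach admit before this guarantee is lost? We answer that question in terms of width.

- There is a deterministic PTAS for finding the best order of width at most two (Theorem 1, Sect. 3). Its main step is to compute a polynomial-size list containing every down-set of some nearly optimal order.
- Unless P = NP, there is no PTAS for any larger width bound, or for the unrestricted problem of MGA13. The hard inputs are the pooled judgments of three annotators, each of whom supplies an order of width at most three (Theorem 2, Sect. 4).

Both results concern the general model as the number of elements grows. The exponent in our running time is very large, and we report no experiments.

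## 2 Task definition

Let $V$ have $n$ elements, with an arbitrary total order $\prec$ for breaking ties. Given a partial order $G$, write $u<v$ when $u$ precedes (outscopes) $v$. The label $\delta_G(u,v)$ is $+$ if $u<v$, is $-$ if $v<u$, and is $\parallel$ if the two are incomparable. A **down-set** contains all predecessors of its members. By Dilworth's theorem, $G$ has width at most $w$ exactly when it can be partitioned into $w$ possibly empty chains.

The input gives each pair a rational probability distribution $p_{u,v}$ on the labels, where $p_{v,u}$ exchanges $+$ and $-$. No consistency between different pairs is assumed. The **loss** of $G$ is

$$L(G)=\sum_{u\prec v}\bigl(1-p_{u,v}(\delta_G(u,v))\bigr).$$

This is the Bayes risk in Eq. (6) of MGA13. We write $\mathrm{OPT}_w$ for its minimum over orders of width at most $w$.

### 2.1 Rows and scores

Add a fourth label $0$ for the diagonal, with $\delta_G(u,u)=0$ and $p_{u,u}(0)=1$. The **input row** of $u$ is the vector $p_u=(p_{u,x}(\lambda))_{x,\lambda}$. Its **true row** $g_u$ in $G$ has a one in position $(x,\lambda)$ if $\delta_G(u,x)=\lambda$, and zeros elsewhere. Define a distance and a **score** on rows by

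$$d(a,b)=\tfrac12\|a-b\|_1,\qquad \tau(a)=n+\sum_x(a_{x,-}-a_{x,+}).$$

Up to sign and translation, $\tau(p_u)$ is the initial score in MGA13's greedy algorithm. Scores lie in $(0,2n)$. The distance $d(g_u,g_v)$ counts the $x$ with $\delta_G(u,x)\ne\delta_G(v,x)$.

Let $c_u=d(p_u,g_u)$ be the loss on pairs containing $u$. Then

$$\sum_u c_u=2L(G),\qquad |\tau(a)-\tau(b)|\le 2d(a,b),\qquad \|a-b\|_2^2\le 2d(a,b).\tag{1}$$

**Lemma 1** *Let $G$ have width at most two.*

*(a) If $u<v$, then $1\le d(g_u,g_v)\le\tau(g_v)-\tau(g_u)$.*

*(b) Every down-set $D$ has a nonempty set $T$ of at most three integers in $[0,2n]$ such that, for all $u\in D$ and $v\notin D$, the score $\tau(g_u)$ is within $3d(g_u,g_v)$ of $T$.*

*(c) If $L(G)=\mathrm{OPT}_2$, then $c_v\le d(p_v,g_z)$ for all $v,z$.*

**Proof.** (a) By transitivity, each $x$ contributes at least as much to $\tau(g_v)$ as to $\tau(g_u)$. It contributes at least one more whenever its two labels differ, as they do for $x=u$.

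(b) Fix a partition into two chains. Let $T$ contain $2|D|$ and, for each chain meeting $D$, the true score of its last element in $D$. Put $e=d(g_u,g_v)$.

If $u$ and $v$ share a chain, a member of $T$ lies between their scores, which differ by at most $2e$.

Otherwise, anything incomparable with $u$ lies on the chain of $v$, and so has different labels in the two rows. Hence at most $e$ elements are incomparable with $u$, and likewise with $v$. Now $u$ has fewer than $|D|$ predecessors and $v$ has fewer than $n-|D|$ successors. This gives $\tau(g_u)\le2|D|+e$ and $\tau(g_v)\ge2|D|-e$. By (1), $\tau(g_u)\ge 2|D|-3e$.

(c) For $z\ne v$, remove $v$ and reinsert it directly after $z$, with the same relations as $z$ to everything else. The width stays at most two. The pairs containing $v$ now cost at most $d(p_v,g_z)$, and no other pair changes. ∎

## 3 Our framework

Fix an optimal order $G$ of width at most two, a partition of it into two chains, and a constant $\eta$ whose reciprocal is a positive integer. We first turn $G$ into a nearly optimal order $G'$, each of whose down-sets can be recovered from the input and $O_\eta(\log n)$ bits of advice. Trying all advice strings then lists these down-sets without knowledge of $G$. Finally, a dynamic program builds an order from the list.

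### 3.1 Assigning scales

A **block** of length $N$ is an interval $[aN,(a+1)N)$, with $a$ an integer and $N$ a power of two. The root block is $[0,N_0)$, where $2n<N_0\le4n$. Halving it repeatedly gives a binary tree whose leaves have length one.

Each block will have an **active set** $W$ of elements whose input scores lie in the block. At the root, $W=V$. We maintain the invariant

$$c_v\le N\quad\text{for all }v\in W.\tag{2}$$

By (1) and (2), the true scores of $W$ lie in a half-open interval of length $5N$. Lemma 1(a) then gives three facts.

- **Covering.** For every integer $m\ge1$, the set $W$ splits into at most $10m$ parts, within each of which true rows are at distance at most $N/m$. Simply split by chain and by score.
- **Size.** We have $|W|\le10N$, since true scores on a chain are distinct integers.
- **Groups.** Input rows of two elements of $W$ on the same chain are within $7N$. Given a nonempty $X\subseteq W$, let its first *group* consist of the elements whose input rows are within $7N$ of that of the $\prec$-first element. The rest form the second group, and all lie on the other chain. In either group, every input row is within $7N$ of that of the first member.

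The groups can be computed from $X$, $N$ and the input.

In a block with $N\ge2$ and $W\neq\emptyset$, call $v\in W$ **clean** if $c_v\le N/32$. A **ball** consists of the elements of $W$ whose input rows are within $N/8$ of that of a given center in $W$. By covering with $m=16$, some 160 balls contain all the clean elements.

Find 160 balls covering as many elements as possible, by exhaustive search with ties broken by $\prec$ and repetitions allowed. This step does not use $G$. Next, **mark** the chosen balls that contain a clean element. Members of marked balls become active in the child block containing their input score. The remaining set $U\subseteq W$ **retires** in this block. At $N=1$, all of $W$ retires.

If $v$ shares a ball with a clean $z$, then Lemma 1(c) gives $c_v\le N/4+N/32\le N/2$. So (2) is preserved.

The uncovered elements are no more numerous than the unclean ones, and unmarked balls contain only unclean elements. Thus $|U|$ is at most twice the number of unclean elements. An element $v$ can be unclean only at lengths $N<32c_v$, and these lengths sum to at most $64c_v$. Summing over blocks with $N\ge2$, we get

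$$\sum N|U|\le128\sum_vc_v=256\,\mathrm{OPT}_2.\tag{3}$$

### 3.2 Collapsing similar elements

We now divide each retired set into **classes**. At $N=1$, the classes are singletons. For other blocks we use an energy-increment argument in the style of Frieze and Kannan (1999).

For a partition of $U$, let $R_u$ be $p_u$ minus the mean input row of its class. Let $R$ be the matrix with rows $R_u$, $u\in U$.

**Lemma 2** *From $U$, $N$ and the input, one can compute in polynomial time a refinement of the groups of $U$ into $O_\eta(1)$ classes, each of size at most $\max(1,\eta N)$, such that*

$$\|R_u\|_2^2\le28N,\qquad \|R\|_{\rm op}^2\le\eta^6N|U|.$$

**Proof.** Groups have diameter at most $14N$, so the first bound holds for every refinement, by (1) and convexity.

Start with the groups, and put $\theta=\eta^6$. While $\|RR^\top\|_F>\theta N|U|$, some row $f$ of $R$ satisfies $\|Rf\|_2^2>\theta^2N^2|U|$. Split every class according to $\lfloor2(Rf)_v/(\theta N)\rfloor$. As $|(Rf)_v|\le28N$, each class yields $O(1/\theta)$ pieces.

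Let $\Pi$ be the orthogonal projection that averages over the new classes. The new residual is $R'=(I-\Pi)R$, and the entries of $R'f$ have absolute value at most $\theta N/2$. Therefore

$$\|R\|_F^2-\|R'\|_F^2=\|\Pi R\|_F^2\ge\frac{\|Rf\|_2^2-\|R'f\|_2^2}{\|f\|_2^2}\ge\frac{\theta^2N|U|}{38}.$$

Initially $\|R\|_F^2\le28N|U|$, so the process stops after $O(\theta^{-2})$ rounds. At that point $\|R\|_{\rm op}^2\le\|RR^\top\|_F\le\theta N|U|$.

Finally, cut the classes down to the required size. Since $|U|\le10N$, this adds $O(1/\eta)$ classes. Refinement cannot increase $\|R\|_{\rm op}$. ∎

The classes of all blocks together partition $V$. Choose a representative in each, and write $r(u)$ for that of the class of $u$. Define $G'$ by ordering each class by $\prec$ and setting $\delta_{G'}(u,v)=\delta_G(r(u),r(v))$ across classes. This substitutes chains for the elements of a suborder of $G$, so $G'$ has width at most two.

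**Lemma 3** *Some choice of representatives gives $L(G')\le(1+26000\eta)\,\mathrm{OPT}_2$.*

**Proof.** Choose the representatives independently and uniformly. For each of the four labels, let $P_\lambda$ and $G_\lambda$ be the $n\times n$ matrices with entries $p_{u,v}(\lambda)$ and $\mathbf 1[\delta_G(u,v)=\lambda]$. Then $2L(G)=n^2-\sum_\lambda\langle P_\lambda,G_\lambda\rangle$.

Let $\Pi$ average over all classes. The expectation of $G'_\lambda$ equals $\Pi G_\lambda\Pi$, except on entries inside a class with more than one element. There are at most $\eta\sum N|U|$ such entries, and each affects the sum over labels by at most one. Hence

$$2\,\mathbb E L(G')-2L(G)\le\eta\sum N|U|+\sum_\lambda\langle P_\lambda,\,G_\lambda-\Pi G_\lambda\Pi\rangle.\tag{4}$$

Write $G_\lambda-\Pi G_\lambda\Pi=(I-\Pi)G_\lambda+\Pi G_\lambda(I-\Pi)$. Transposition exchanges the labels $+$ and $-$ and fixes the others. Applying it to the second term, the last sum in (4) becomes

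$$\sum_\lambda\langle(I-\Pi)P_\lambda,\;G_\lambda(I+\Pi)\rangle=\sum_u\langle R_u,h_u\rangle,$$

where $h_u$ is the image of $g_u$ under one fixed linear map of norm at most 2.

Singleton classes contribute nothing. Consider a retired set $U$ with $N\ge2$. Let $z(u)$ be the first member of the group of $u$. Apply covering with $m=\eta^{-2}$, and let $y(u)$ be a fixed member of the part containing $u$. The residuals sum to zero on each group, so

$$\sum_{u\in U}\langle R_u,h_u\rangle=\sum_{u\in U}\langle R_u,h_u-h_{y(u)}\rangle+\sum_{u\in U}\langle R_u,h_{y(u)}-h_{z(u)}\rangle.$$

Each term of the first sum is at most $\sqrt{28N}\cdot2\sqrt{2\eta^2N}\le15\eta N$.

In the second sum, $d(g_{y(u)},g_{z(u)})\le\eta^2N+9N\le10N$. So $h_{y(u)}-h_{z(u)}$ has norm at most $9\sqrt N$, and it takes at most $20\eta^{-2}$ values. The elements sharing one value contribute at most

$$\sqrt{|U|}\cdot\|R\|_{\rm op}\cdot9\sqrt N\le9\eta^3N|U|.$$

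The right side of (4) is therefore at most $196\eta\sum N|U|$, and (3) finishes the proof. ∎

### 3.3 Listing the down-sets

Fix $G'$ as in Lemma 3.

**Lemma 4** *For fixed $\eta$, one can compute from the input alone, in polynomial time, a family $\mathcal F$ of $n^{O_\eta(1)}$ sets that contains every down-set of $G'$.*

**Proof.** Let $D'$ be a down-set of $G'$. Let $D$ be the down-set of $G$ generated by the representatives of the classes meeting $D'$. The union of those classes is

$$\widetilde D=\{u:r(u)\in D\}.$$

Classes that $D'$ meets without containing are pairwise incomparable, so there are at most two. For each of them, record its last member $u$ in $D'$. Take the set $T$ that Lemma 1(b) gives for $D$, and add $\lfloor\tau(p_u)\rfloor$ for each recorded $u$. Record $T$ as well.

Call a block of length $N$ **tracked** if it is within distance $134N$ of $T$. The root is tracked, and so is the parent of any tracked block. Call an untracked child of a tracked block a **fringe** block. Each level has $O(1)$ tracked or fringe blocks.

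Record the 160 marks of each tracked block. Working down from the root, the marks determine the active sets of all tracked and fringe blocks. They also determine the retired sets and classes of all tracked blocks. For each of these classes, record whether it lies in $\widetilde D$.

Every remaining element is active in a fringe block. Let $W$ be the active set of such a block, of length $N$. We claim that each group of $W$ lies entirely inside or entirely outside $\widetilde D$.

Suppose $u$ and $v$ share a group, with $r(u)\in D$ and $r(v)\notin D$. Both retire in this block or below it. Hence $r(u),r(v)\in W$, and both $d(p_u,p_{r(u)})$ and $d(p_v,p_{r(v)})$ are at most $14N$. Also $d(p_u,p_v)\le14N$. By (2),

$$d(g_{r(u)},g_{r(v)})\le44N.$$

Lemma 1(b) puts $\tau(g_{r(u)})$ within $132N$ of $T$. Then $\tau(p_{r(u)})$ is within $134N$ of $T$, so the block is tracked, a contradiction.

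Two bits per fringe block thus complete the description of $\widetilde D$. The partly included classes retire in tracked blocks, so they are known, and their recorded last members give $D'$.

The description has $O_\eta(\log n)$ bits and can be decoded in polynomial time. Run the decoder, with this time limit, on all strings of at most that length, and collect its outputs. ∎

### 3.4 Dealing with layers

Even with $\mathcal F$ in hand, the arrangement of one stretch of a chain interacts with two stretches of the other chain, and these interactions propagate. We interrupt them at regular intervals, following the shifting idea of Baker (1994).

A **layering** of an order is a partition into possibly empty chains $A_0,\dots,A_m$ with two properties. For $u\in A_i$ and $v\in A_j$, we have $u<v$ whenever $j\ge i+2$, and we never have $v<u$ when $j=i+1$. Write $D_i=A_0\cup\dots\cup A_i$. For every prefix $S$ of $A_i$, the set $D_{i-1}\cup S$ is a down-set.

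Every order with two chains $C_0,C_1$ has a layering. This is the known decomposition of bipartite permutation graphs (Brandstädt and Lozin, 2003), and it can be seen directly. Start with $A_0=\emptyset$. Let $A_i$ consist of the elements of $C_{i\bmod2}\setminus D_{i-1}$ whose predecessors on the other chain all lie in $D_{i-1}$. Each $D_i$ is a down-set, and a minimal remaining element is taken within two steps. Layers of equal parity are ordered along their chain. Finally, let $v\in A_j$, where $j-i\ge3$ is odd. Since $v$ was not taken at step $i+1$, it has a predecessor in $C_{i\bmod 2}\setminus D_i$. That predecessor follows all of $A_i$.

Fix an integer $k\ge2$, and call the layers whose indices are divisible by $k$ **seams**. An order is **admissible** if it has a layering with $A_0=\emptyset$ and $k\mid m$ such that:

- every $D_i$ is in $\mathcal F$;
- every seam is sorted by input score, with ties broken by $\prec$;
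- $D_{i-1}\cup S\in\mathcal F$ for every prefix $S$ of every other layer $A_i$.

**Lemma 5** *Some admissible order has loss at most $(1+8/k)L(G')$.*

**Proof.** Take a layering of $G'$, and let $g'_v$ and $c'_v$ be its true rows and element losses. For some residue modulo $k$, the layers with that residue have $\sum c'_v\le2L(G')/k$. Add empty layers at both ends so that these become the seams.

Sort each seam, leaving the shape of the order unchanged. That is, if $v$ takes the position formerly held by $\sigma(v)$, then $(u,v)$ gets the label $\delta_{G'}(\sigma(u),\sigma(v))$. By Lemma 4, the result is admissible.

Changing one argument at a time shows that at most $\sum_vd(g'_v,g'_{\sigma(v)})$ unordered pairs change label. Matching two lists of reals in sorted order minimizes the sum of absolute differences. Together with Lemma 1(a) and (1), this gives, on each seam,

$$\sum_vd(g'_v,g'_{\sigma(v)})\le\sum_v|\tau(g'_v)-\tau(g'_{\sigma(v)})|\le2\sum_v|\tau(g'_v)-\tau(p_v)|\le4\sum_vc'_v.$$

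Each changed pair adds at most one to the loss. ∎

**Lemma 6** *For fixed $k$, an admissible order of least loss can be found in time polynomial in $|\mathcal F|$ and the input length.*

**Proof.** Consider a **stage** $A_0,\dots,A_k$ running from one seam to the next, with indices shifted for convenience. A **schedule** is a total order on its elements. It defines the order within each layer by restriction. For $u\in A_i$ and $v\in A_{i+1}$, it sets $u<v$ if $u$ is scheduled first, and makes them incomparable otherwise.

Every layered order arises this way. Given a schedule for the layers up to $A_i$, insert each element of $A_{i+1}$ just after its last predecessor in $A_i$, or at the start if it has none. Elements inserted at the same place keep their chain order.

Conversely, take one schedule per stage, agreeing on the seams, and order nonadjacent layers by index. The result is transitive, because two steps between layers advance by at least two layers and all other cases follow from the schedules. Its even layers and its odd layers form two chains.

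Suppose the sets $D_{-1}\subseteq D_0\subseteq\dots\subseteq D_k$ of a stage are given. Its best schedule is a shortest path through states $(S_0,\dots,S_k)$, where $S_i$ is the scheduled part of $A_i$. For a seam, $S_i$ must be a prefix of the sorted order. For other layers, we require $D_{i-1}\cup S_i\in\mathcal F$. A step adds one element $v$ to some $S_i$. It pays for $u<v$ for all $u\in S_{i-1}\cup S_i$, and for incomparability with all of $S_{i+1}$. Indices outside $0,\dots,k$ are ignored, and pairs inside $A_0$ are not charged. There are at most $(|\mathcal F|+n+1)^{k+1}$ states.

Add the cost of the pairs in nonadjacent layers whose later element is in $A_1\cup\dots\cup A_k$. The given sets determine this cost. Regard the total as the length of an arc from $(D_{-1},D_0)$ to $(D_{k-1},D_k)$.

Consecutive stages share only a seam, whose order is fixed, and every pair is charged exactly once. A shortest path from $(\emptyset,\emptyset)$ to a pair ending in $V$ therefore gives the best admissible order. ∎

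> 1. Set $\eta=1/\lceil78000/\varepsilon\rceil$ and $k=\lceil24/\varepsilon\rceil$.
> 2. Decode all advice strings to obtain $\mathcal F$ (Lemma 4).
> 3. Output an admissible order of least loss (Lemma 6).

Figure 1: An approximation scheme for width two.

**Theorem 1** *For every fixed $\varepsilon\in(0,1]$, the deterministic algorithm in Figure 1 runs in polynomial time. It returns a partial order of width at most two and loss at most $(1+\varepsilon)\mathrm{OPT}_2$.*

**Proof.** Lemmas 4 and 6 bound the time. By Lemmas 3 and 5, the loss is at most $(1+\varepsilon/3)^2\,\mathrm{OPT}_2\le(1+\varepsilon)\mathrm{OPT}_2$. ∎

When all $p_{u,v}(\parallel)$ vanish, passing to a linear extension never increases the loss. So Theorem 1 contains the PTAS for feedback arc set in tournaments. Since that problem is NP-hard (Alon, 2006), so is computing $\mathrm{OPT}_2$ exactly.

## 4 Width three

**Theorem 2** *There is an $\varepsilon_0>0$ such that, for every $w\in\{3,4,\dots\}\cup\{\infty\}$, approximating $\mathrm{OPT}_w$ within $1+\varepsilon_0$ is NP-hard. This holds even if $p$ consists of the label frequencies of three given orders of width at most three.*

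Chains interact only in an order-preserving way, so we reduce from graphs with a similar property. A graph on an ordered vertex set is **$\Delta$-monotone** if its edges are the pairs $\{v,f_c(v)\}$ for $\Delta$ given strictly increasing partial maps $f_1,\dots,f_\Delta$ without fixed points. Write $\alpha(H)$ for the independence number and $|H|$ for the number of vertices.

**Lemma 7** *For some constants $\Delta$ and $\gamma>0$, given a $\Delta$-monotone graph $H$ and an integer $a$, it is NP-hard to distinguish $\alpha(H)\ge a$ from $\alpha(H)\le a-\gamma|H|$.*

We prove this auxiliary lemma in Sect. 4.2.

### 4.1 Three annotators

**Proof of Theorem 2.** Create a **node** $(v,t)$ for every vertex $v$ of $H$ and every **track** $t\in\{0,\dots,5\Delta+13\}$. Order each track by $v$. Name the tracks $a_c=5c$, $m_c=5c+4$ and $b_c=5c+8$. We add **links** in three colors.

- For each $v$, form a path through its nodes on tracks $a_\Delta,\dots,a_0,m_0,b_0,\dots,b_{\Delta+1}$. The $\Delta+2$ links of its unique perfect matching get color 0. Each other link gets color 1 if it touches an $a$-track, and color 2 otherwise.
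- Whenever $f_c(v)$ is defined, add a **rung** of two links. One joins $(v,a_c)$ to $(v,m_c)$ in color 1. The other joins $(v,m_c)$ to $(f_c(v),b_c)$ in color 2.

Links join tracks differing by 4 or 5, and those between two given tracks form an increasing matching. At any node, deleting at most one link leaves links of a single color.

Call a set of links **consistent** if any two that share a node have the same color. If there are $\rho$ rungs, the largest consistent set has size

$$\mu=(\Delta+1)|H|+\rho+\alpha(H).\tag{5}$$

To attain this, fix a maximum independent set. Take the color-0 links on its paths, and the links of nonzero color on all other paths. From each rung, take a half whose end lies outside the independent set.

For the upper bound, note that a path contributes at most $\Delta+1$ links unless it uses its perfect matching. Let $I$ be the set of vertices whose paths do so. A rung contributes at most one link, and none if both its ends belong to $I$. Finally, $|I|$ minus the number of edges inside $I$ is at most $\alpha(H)$.

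*Building orders.* Replace each node $x$ by three elements $x^0,x^1,x^2$, with superscripts taken modulo 3. **Rotation** $i$ orders them as $x^i<x^{i+1}<x^{i+2}$. A link of color $i$ from $x$ to a node $y$ on a higher track has three possible states:

- *full*: all of $x$ precedes all of $y$;
- *empty*: all nine pairs are incomparable;
- *corner*: only $x^i<y^{i+2}$ holds. This state is allowed only if both nodes have rotation $i$.

Given rotations and states, make each track a chain. A track entirely precedes another if the other's index is larger by exactly 3 or by at least 6. Tracks differing by 1 or 2 are incomparable. For unlinked nodes $x,y$ with $y$ four or five tracks higher, $x$ entirely precedes $y$ if some link $(x',y')$ between these tracks has $x\le x'$ and $y'\le y$. Otherwise they are incomparable.

This relation is transitive. Two steps between tracks advance by at least 6. A single such step is preserved when its start moves earlier, or its end moves later, within a track. This is because the links form an increasing matching and a corner joins a first element to a last one. Tracks congruent modulo 3 form a chain, so the width is at most three.

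Annotator $i\in\mathbb Z_3$ uses rotation $i$ everywhere. She makes the links of colors $i$, $i+1$ and $i+2$ corner, full and empty, respectively.

Suppose there are $\nu$ nodes and $\ell$ links. The annotators split two to one on the $3\nu+9\ell$ pairs within nodes and links, and are unanimous elsewhere. The majority labels form a directed cycle on each node and the corner pattern on each link. If an order $G$ **departs** from the majority on $b$ pairs, then

$$3L(G)\ge3\nu+9\ell+b,$$

with equality when every departure adopts the dissenting annotator's label.

*Counting departures.* Let $G$ have any width. Each node has at least one departure, and a node with exactly one is ordered by a rotation. Suppose $e$ nodes have more than one. Let $S$ be the set of links without departures.

For a link $(x,y)\in S$ of color $i$, transitivity makes $x^i$ minimal in $x$ and $y^{i+2}$ maximal in $y$. So at a node ordered by a rotation, all links of $S$ have the color of that rotation. Deleting at most one link at each of the other $e$ nodes makes $S$ consistent. Hence $|S|\le\mu+e$, and

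$$b\ge\nu+e+\ell-|S|\ge\nu+\ell-\mu.$$

An order of width at most three attains equality in both bounds. Take a largest consistent set, choose rotations agreeing with it, make its links corners, and leave the other links empty. Thus, for all $w\ge3$,

$$3\,\mathrm{OPT}_w=4\nu+10\ell-\mu.$$

This quantity is $O(|H|)$, so (5) and Lemma 7 give a constant relative gap. ∎

### 4.2 Hard monotone graphs

We use three published results.

**(E)** For all $m$, one can construct in polynomial time $O(1)$ increasing partial maps on $\{0,\dots,m-1\}$ under which every set $S$ of size at most $m/2$ has at least $(1+\kappa)|S|$ images in total. Here $\kappa>0$ is a constant (Bourgain and Yehudayoff, 2013). Bounded $m$ are handled by using all single-pair maps. It follows that a function violating $b$ of the equalities $\phi(u)=\phi(f(u))$ differs from its most frequent value at no more than $b/\kappa$ points.

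**(P)** For binary constraints over a fixed alphabet on an $n$-vertex graph of bounded degree, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates $\Omega(n)$ constraints. This is the PCP theorem in the form given by Dinur (2007).

**(T)** A Boolean circuit can be converted in polynomial time into binary constraints on its input bits and on auxiliary variables over a fixed alphabet. Accepted inputs extend to satisfying assignments. Every extension of an input at relative distance $\beta$ from the accepted inputs violates an $\Omega(\beta)$ fraction of the constraints, where $\beta=1$ if nothing is accepted. This is an assignment tester (Dinur, 2007).

Let $\Omega=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_r}$. A **shear** is a bijection of $\Omega$ that adds to each coordinate a function of the earlier coordinates. A **table** is a function on $\Omega$ that may depend only on a specified set of coordinates.

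A **shear verifier** draws $\omega\in\Omega$ uniformly and makes a fixed list of queries. Each query reads a specified table at a specified shear of $\omega$. The verifier then applies a predicate, which may depend on $\omega$, to the answers. We always keep $r$ and the number of queries constant, and $|\Omega|$ polynomial. Several tests can be run on the same $\omega$, and the verifier rejects if any of them fails.

**Lemma 8** *Let $\mathbb F$ be a prime field with at least $2K$ elements. Suppose homogeneous polynomials of degree $K$ over $\mathbb F$ can take arbitrary values at points $z_0,\dots,z_{B-1}\in\{0,\dots,h\}^m$. Put $M=4mKh$.*

*Let $X,X'$ be $\mathbb F$-valued tables on $\Omega$. Let $\sigma$ be a permutation of $\Omega$ that changes only one coordinate, $j(\omega)\in\mathbb Z_B$. After appending coordinates $t\in\mathbb Z_{2K}$ and $x\in\mathbb Z_{M^m}$ and adding three tables, there is a six-query test with these properties. If $X'=X\circ\sigma$, the new tables can be filled so that it always passes. However they are filled, it fails with probability at least $\frac18\Pr[X'\ne X\circ\sigma]$.*

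**Proof.** Let $\vec x$ be the vector of base-$M$ digits of $x$, and let $Z_j$ be the integer with digit vector $z_j$. Call $x$ *safe* if all its digits are below $M-2Kh$. At least half of all $x$ are safe, and adding $tZ_j$ to a safe $x$ causes no carries.

Let $\bar\omega$ be $\omega$ without the distinguished coordinate. The new tables are $F(\bar\omega,x)\in\mathbb F$ and $Q(\omega,x),Q'(\omega,x)$. Entries of the last two are univariate polynomials of degree at most $K$.

The test passes if $x$ is unsafe. Otherwise it checks that the degree-$K$ coefficients of $Q(\omega,x)$ and $Q'(\omega,x)$ are $X(\omega)$ and $X'(\omega)$, and that

$$Q(\omega,x)(t)=F(\bar\omega,\,x+tZ_{j(\omega)}),\qquad Q'(\omega,x)(t)=F(\bar\omega,\,x+tZ_{j(\sigma\omega)}).$$

Both queries to $F$ are shears.

Suppose $X'=X\circ\sigma$. For each $\bar\omega$, choose a homogeneous $\Phi$ of degree $K$ with $\Phi(z_j)=X(\bar\omega,j)$ for all $j$. Set $F(\bar\omega,x)=\Phi(\vec x)$, $Q(\omega,x)(t)=\Phi(\vec x+tz_{j(\omega)})$, and $Q'(\omega,x)=Q(\sigma\omega,x)$. All checks pass.

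Now let the tables be arbitrary, let $X'(\omega)\ne X(\sigma\omega)$, and let $x$ be safe. Either a coefficient check fails at $\omega$ or $\sigma\omega$, or the polynomials $Q'(\omega,x)$ and $Q(\sigma\omega,x)$ differ. In the latter case they agree at no more than $K$ values of $t$, yet they are compared with the same entries of $F$. So for at least half of all $t$, the test fails at $(\omega,t,x)$ or at $(\sigma\omega,t,x)$. Each failure is counted at most twice. ∎

**Proof of Lemma 7.** *Step 1: a verifier with long answers.* Take an instance from (P) on $\mathbb Z_n$. Cover its edges by $O(1)$ matchings, viewed as involutions $\pi_l$. Use a table $X$ for the assignment, and tables $X_l$ intended to equal $X\circ\pi_l$. Here and below, symbols are represented by field elements, and unused field elements stand for a default symbol.

At $\omega\in\mathbb Z_n$, check the constraints incident to $\omega$ on the values $X(\omega)$ and $X_l(\omega)$. Also test each equation $X_l=X\circ\pi_l$ by Lemma 8, with

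$$B=n,\quad h=\lceil\log_2n\rceil,\quad m=1+\lceil\log_hn\rceil,\quad K=(m-1)(h-1).$$

Take a prime field of size $O(K)$ with at least $2K$ elements. Let $z_j$ be a 1 followed by the base-$h$ digits of $j$. Interpolation on the grid $\{0,\dots,h-1\}^{m-1}$, followed by homogenization, supplies the required polynomials. Since $M$ is polylogarithmic, $M^m=n^{O(1)}$.

Satisfiable instances have tables that are always accepted. If some tables are rejected with probability $\beta$, then each $X_l$ is within relative distance $8\beta$ of $X\circ\pi_l$, so $X$ violates $O(\beta n)$ constraints. Negative instances are therefore rejected with constant probability. The answers and the circuits for the predicates have polylogarithmic size.

*Step 2: constant-size answers.* Fix an explicit binary linear code of constant rate and relative distance for the answers, and let $s$ be its length. For each $\omega$, apply (T) to a circuit accepting exactly the encodings of accepted answer tuples. This gives $s_\omega$ constraints, a polylogarithmic number. Put $B=\lceil\sqrt{\log_2n}\rceil$. Choose a constant $k$ such that $g=B^k$ is at least $s$ and every $s_\omega$.

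Append $k$ coordinates, which together give an index $i\in\mathbb Z_B^k\cong\{0,\dots,g-1\}$. Replace every table entry by a word of $g$ bits indexed by $i$. Bit $i$ is intended to be bit $i\bmod s$ of the entry's encoding.

For each $(\omega,i)$, create **slots** for bit $i\bmod s$ of each answer and for the variables of constraint $i\bmod s_\omega$. A new table $Y(\omega,i)$ lists their values. For each $\omega$, join the slots of every variable by the expander (E). The *local test* at $(\omega,i)$ checks three things:

- its answer slots match the queried bits;
- its constraint is satisfied;
- its slots agree with their expander neighbors.

Suppose that for some $\omega$ only a fraction $\beta$ of the local tests fail. By (E), giving each variable its most frequent value changes $O(\beta g)$ slots. The repetitions are even up to a factor of two, so this assignment violates an $O(\beta)$ fraction of the constraints. By (T), the queried words are then within relative distance $O(\beta)$ of the repeated encodings of an accepted tuple. If $\beta$ is below a suitable constant, decoding each word to its nearest repeated encoding recovers that tuple.

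This decoding depends only on the word, so it defines tables for Step 1. On a negative instance, the local tests consequently fail with constant probability. On a satisfiable instance, they can all be passed.

It remains to read the neighbors using shears. Each index has $O(1)$ neighbors, so they are covered by $O(1)$ involutions of $\mathbb Z_B^k$, depending on $\omega$. Every permutation of $\mathbb Z_B^k$ is a product of $2k-1$ permutations that change, in turn, only coordinates $1,\dots,k,\dots,1$ (Beneš, 1965). To find them, form the $B$-regular bipartite multigraph joining the last $k-1$ digits of each source to those of its target, and properly color its edges with $B$ colors. Change the first digit to the color, route each color recursively, and then correct the first digit.

Add a table for each partial product, and test consecutive tables by Lemma 8. Use $K=h=1$, $m=B$, unit vectors $z_j$, and a field of constant size. The added range has size $(4B)^B=n^{O(1)}$. The local test reads its neighbors from the final tables.

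If the new verifier rejects with probability $\beta$, these readings are wrong with probability $O(k\beta)$. We thus have a shear verifier with constant-size answers. It can be made to accept satisfiable instances always, and it rejects negative instances with constant probability.

*Step 3: the graph.* For every $\omega$, introduce one variable for each table, and one variable ranging over the answer tuples accepted at $\omega$. Require each tuple to agree with the table variables that it queries. For each table and each coordinate on which it may not depend, impose the equalities of (E) along every line in that direction. Omit equalities of a variable with itself.

Order the variables by kind, and then lexicographically by $\omega$. An increasing map applied to one coordinate is increasing on $\Omega$. A shear is increasing on each of the $2^r$ sets obtained by fixing which coordinates wrap around. So the constraints lie on $O(1)$ increasing partial maps.

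As in Feige et al. (1996), let $H$ have a vertex for each variable and value. Join different values of one variable, and join pairs that violate a constraint. Order the vertices by variable and then by value. Splitting the edges by map and by pair of values shows that $H$ is $O(1)$-monotone.

Let $a$ be the number of variables. Satisfiable instances give $\alpha(H)=a$. Conversely, an independent set of size $a-b$ leaves $b$ variables unassigned. Filling in the missing table variables violates $O(b)$ equalities. By (E), redrawing one forbidden coordinate changes a table's value with probability $O(b/|\Omega|)$. The same then holds for redrawing all its forbidden coordinates, one after another.

Fixing the best values for those coordinates gives a legal table that differs from the assigned one at $O(b)$ points. Shears are bijections, so the verifier rejects these legal tables at only $O(b)$ points. On a negative instance, $b$ is therefore at least a constant fraction of $|\Omega|$, and hence of $|H|$. ∎

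## 5 Related work

For total orders, Ailon et al. (2008) give constant-factor approximations of the loss, and KS07 give the PTAS. Coppersmith et al. (2010) show that sorting by score loses only a constant factor. Lemma 5 uses that idea on the seams alone. Giotis and Guruswami (2006) and Karpinski and Schudy (2009) give schemes for clustering with a fixed number of clusters and for related dense problems. There, each element takes one of boundedly many values. In our problem, an element has a chain, a position, and an interval of incomparable elements, and none of these is given. We know of no earlier approximation scheme for the loss at width two.

Exact hardness is known for median relations (Wakabayashi, 1998), for making a digraph transitive (Weller et al., 2012), and for aggregating three total orders (Madarasi, 2026). The last problem has a PTAS by KS07, in contrast with Theorem 2. Irmai et al. (2025) give a 4-approximation for maximum-value preorders and partial orders. Like the bound of MGA13, it concerns a maximization objective.

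Section 4 draws on several earlier ideas. Dvir and Wigderson (2010) observe that replacement products preserve monotonicity. Dujmović et al. (2016) spread monotone matchings over tracks, as our paths and rungs do. Routing a constraint graph onto a structured one is a standard PCP technique (e.g., Dinur and Meir, 2011). The closest published hardness result to Lemma 7 that we know is that of Bonnet et al. (2026), for independent set at bounded twin-width under the Exponential-Time Hypothesis.

## 6 Summary and future work

Together with KS07, our results show that, unless P = NP, minimum-risk decoding into orders of width at most $w$ has a PTAS exactly when $w\le2$.

We do not know whether width two admits running time $f(\varepsilon)\,n^{O(1)}$. The constant in Theorem 2 is tiny, and the best achievable ratio at width three remains to be determined. It would also be useful to have similar results for the precision and recall measures by which scopings are evaluated.
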